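\documentclass[10pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\W}{\mathbf W}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cV}{\mathcal V}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
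\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title[The matrix Harvey--Lawson cone]{Smoothings and Rigidity of the Matrix Harvey--Lawson Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the matrix Harvey--Lawson cone of Kotwal and Menon is a special Lagrangian cycle across its singular set, and we construct complete special Lagrangian smoothings of it. We then classify, with no assumption of symmetry, smoothness or exactness, the special Lagrangian cycles of multiplicity one at infinity that stay within bounded distance of the cone. The classification holds for every width and every depth at least three. It rests on a sharp Poincar\'e inequality.
\end{abstract}

\maketitle

\section{Overview}

Kotwal and Menon \cite{KM} found a matrix analogue of the Harvey--Lawson cone among the balanced deep linear networks, and proved that its full-rank part is an exact special Lagrangian manifold. This paper places their cone in an explicit family and shows that the family is complete. The guiding idea is that imbalance between the layers deforms the cone, and that at bounded distance the only other deformations are translations.

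\subsection{Main results}

Let $N\ge3$, $d\ge1$ and $n=Nd^2$. (For $N=2$ the cone is a plane.) A point of $M_d(\C)^N\cong\C^n$ is written $\W=(W_1,\dots,W_N)$, and $X=W_N\cdots W_1$ is its product. We use the Euclidean metric, the standard holomorphic volume form $\Omega$, and the symplectic form $\omega=d\alpha$, where $\alpha=\frac12\Im\sum_k\Tr(W_k^*\,dW_k)$. The Hermitian matrices are denoted by $\Herm_d$, and the positive definite and semidefinite ones by $\Herm_d^+$ and $\Herm_d^{\ge0}$.

Throughout, $c\in[0,\infty)^N$ is a vector with $\min_kc_k=0$, and $\ell(c)$ is the number of its zero entries. Set
\begin{equation}\label{eq:Cc}
\cC_c:=\left\{\W\ \middle|\
\begin{aligned}
&W_kW_k^*-W_{k+1}^*W_{k+1}=(c_k-c_{k+1})I,\quad 1\le k<N,\\
&W_N\cdots W_1\in\Herm_d^{\ge0}
\end{aligned}\right\},
\end{equation}
and $L_c:=\cC_c\cap GL_d(\C)^N$. For $c=0$ we write $\cC$ and $L_+$. The main theorem of \cite{KM} states that $L_+$ is exact and special Lagrangian, of phase
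\[
\theta=\frac\pi2\left(d(N-1)+N\binom d2\right).
\]
Whether $L_+$ extends over the low-rank locus as a special Lagrangian integral current is left open in \cite[\S4]{KM}.

By a \emph{special Lagrangian cycle} we mean a nonzero locally integral $n$-current $T$ in $\C^n$ with $\partial T=0$ that is calibrated by $\Re(e^{-i\vartheta}\Omega)$ for some $\vartheta$. Such a current is area-minimizing \cite{HL}. Its density at infinity is, up to normalization, $\Theta(T):=\lim_{R\to\infty}R^{-n}\|T\|(B_R)$. We write $[L_c]$ for integration over $L_c$.

\begin{theorem}\label{thm:family}
The set $L_c$ is a connected special Lagrangian submanifold of phase $\theta$, and it is exact if and only if $c=0$. Its closure is $\cC_c$, which lies within Hausdorff distance $(d\sum_kc_k)^{1/2}$ of $\cC$. Moreover:
\begin{enumerate}
\item $[L_c]$ is a special Lagrangian cycle if and only if $\ell(c)\ge2$. In that case its tangent cone at infinity is $[L_+]$. In particular, $\cC$ is an area-minimizing cone without boundary.
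\item If $\ell(c)=2$, then $\cC_c$ is a smooth, properly embedded submanifold diffeomorphic to $\R^{2d^2}\times U_d^{N-2}$. If $\ell(c)\ge3$, its singular set is $\cC_c\setminus L_c$.
\end{enumerate}
\end{theorem}

Our principal result is the converse.

\begin{theorem}\label{thm:classification}
There is $\varepsilon=\varepsilon(N,d)>0$ with the following property. Let $T$ be a special Lagrangian cycle in $M_d(\C)^N$ such that
\begin{equation}\label{eq:hyp}
\Theta(T)<2\,\Theta([L_+]),\qquad
\sup_{\W\in\spt T}\frac{\dist(\W,\cC)}{(1+|\W|)^{\varepsilon}}<\infty .
\end{equation}
Then $T=\pm[L_c+\mathbf A]$ for a unique $\mathbf A\in M_d(\C)^N$ and a unique $c$ with $\ell(c)\ge2$.
\end{theorem}

The two theorems have the following immediate consequence.

\begin{corollary}
Up to translation and orientation, the special Lagrangian cycles satisfying \eqref{eq:hyp} are parametrized by the $(N-2)$-dimensional fan $\{c:\ell(c)\ge2\}$, for every width $d$. The smooth ones correspond to its $\binom N2$ open top-dimensional faces. The only exact one is the cone $\cC$.
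\end{corollary}

The analytic input is a sharp spectral gap. Let $\gamma$ be the probability measure on $L_+$ proportional to $e^{-|\W|^2/2}\,d\mathrm{vol}$.

\begin{theorem}\label{thm:poincare}
Let $f\in H^1_{\mathrm{loc}}(L_+)$ satisfy $f,\nabla f\in L^2(\gamma)$ and $\int f\,d\gamma=0$. Then
\[
\int|f|^2\,d\gamma\le\int|\nabla f|^2\,d\gamma,
\]
with equality if and only if $f$ is the restriction of an $\R$-linear function.
\end{theorem}

\subsection{Imbalance: the moduli of the cone}

From now on, layer indices are read modulo $N$. The group $K=U_d^N$ acts by
\[
(g\cdot\W)_k=g_kW_kg_{k-1}^*.
\]
Each $g_k$ contributes $(\det g_k)^d$ and its inverse to the complex determinant, so $K$ acts through $SU(n)$. Up to normalization, its moment map has components
\[
\mu_k=W_kW_k^*-W_{k+1}^*W_{k+1},\qquad k\in\Z/N.
\]
The first $N-1$ components measure the imbalance of the network $\W$, and are conserved by gradient flow training \cite{ACH}. The last one compares the output layer with the input layer. The $K$-invariant level sets of $\mu$ are the sets
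\[
Z_c:=\{\W\mid\mu_k=(c_k-c_{k+1})I\text{ for all }k\in\Z/N\}.
\]

Theorem~\ref{thm:classification} is proved by recovering the two conditions in \eqref{eq:Cc} in turn. On $T$, the map $\mu$ is harmonic and has almost linear growth. Theorem~\ref{thm:poincare} forces it to be affine, and a translation then moves $T$ into some $Z_c$. On $Z_c$ the product $X$ is normal, and a family of subharmonic functions confines its spectrum to $[0,\infty)$.

\subsection{Relation to earlier work}

\begin{remark}[The scalar case]
For $d=1$, the sets $\cC_c$ are pieces of the torus-invariant level sets of Harvey and Lawson \cite[\S III.3.A]{HL}. The link is then a flat torus, and Theorem~\ref{thm:poincare} follows from its known spectrum; see \cite[\S3]{Haskins}. For $(d,N)=(1,3)$, the classification is due to Imagi \cite[Theorem 1.1]{Imagi}, who assumes only that the tangent cone at infinity is $\cC$ with multiplicity one. That cone is stable in the sense of Joyce, and its singularity is isolated.
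\end{remark}

\begin{remark}[Non-isolated singularities]
Ye \cite[Corollary 1.6]{Ye} recently proved rigidity for \emph{exact} special Lagrangian currents asymptotic to $\R^k\times C$, where $C$ is a stable cone with smooth connected link. For $d\ge2$, the cone $\cC$ is not a cylinder, and it is singular along $d$ rank strata. Theorem~\ref{thm:classification} uses neither exactness nor stability.
\end{remark}

\begin{remark}[The hypotheses]
The constant $2$ in \eqref{eq:hyp} is optimal, as a sum of two translates of $\cC$ shows. A growth condition is also needed in general. By the deformation theory of Marshall and Pacini \cite[Theorem 6.8]{JoyceV}, the deformations of a connected asymptotically conical special Lagrangian $L$ at a generic rate $\lambda\in(0,2)$ form a manifold. Its dimension is $b^1(L)$ plus the number of independent homogeneous harmonic functions on the cone with degree in $(0,\lambda]$. For $d=1$ and $N\ge4$, the link has the eigenvalue $2(N-2)$, which gives a degree in $(1,2)$. In these cases there are therefore further examples whose distance from $\cC$ grows sublinearly. Our $\varepsilon$ comes from compactness and is not explicit.
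\end{remark}

\begin{remark}[Sources of the methods]
Moment map reduction of special Lagrangians is developed in \cite{JoyceSym}. Our coordinates and the block computation of the phase extend those of \cite{KM}. The harmonicity of moment maps is due to Fu and Joyce, and Haskins used it to show that special Lagrangians inherit symmetries \cite[Lemmas 3.4--3.5, Propositions 3.6 and B.1]{Haskins}. Counting harmonic functions by Gram determinants follows Colding--Minicozzi \cite{CM} and Li \cite{Li}, and the last step of the classification is a growth lemma in the manner of Landis \cite{Landis}. The radial reduction in \S\ref{sec:poincare} is of Calogero--Moser type \cite{KKS}.
\end{remark}

\subsection{Organization of the paper}

Section~\ref{sec:normal} describes the geometry of $Z_c$ through the eigenvalues of $X$. Section~\ref{sec:proofs} constructs the cycles $[L_c]$, proves the Poincar\'e inequality, and deduces the classification. Section~\ref{sec:lowrank} examines the low-rank points and proves part (2) of Theorem~\ref{thm:family}.

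\section{Diagonal normal form}\label{sec:normal}

Put $Q(s):=\prod_k(s+c_k)$. This is an increasing bijection of $[0,\infty)$.

\begin{proposition}\label{prop:normal}
Every point of $Z_c$ is $K$-equivalent to a tuple of diagonal matrices. In particular, $X$ is normal on $Z_c$. Moreover, $\cC_c=\{\W\in Z_c\mid X\in\Herm_d^{\ge0}\}$.
\end{proposition}

\begin{proof}
Assume the equations of $Z_c$ for $1\le k<N$. Set $S_0=W_1^*W_1-c_1I$ and $S_k=W_kW_k^*-c_kI$ for $1\le k\le N$. Then
\[
W_k^*W_k=S_{k-1}+c_kI,\qquad S_kW_k=W_kS_{k-1}.
\]
The matrices $S_0,\dots,S_N$ are isospectral, and they are positive semidefinite because some $c_k$ vanishes. The displayed identities give $X^*X=Q(S_0)$ and $XX^*=Q(S_N)$. Hence $X$ is normal exactly when $S_0=S_N$, which is the remaining equation of $Z_c$. This proves the last assertion.

On $Z_c$ we can use $K$ to make all the $S_k$ equal to one diagonal matrix $S$. Each $W_k$ then commutes with $S$, and on the $s$-eigenspace it is $\sqrt{s+c_k}$ times a unitary matrix. Acting within this eigenspace, we make the first $N-1$ unitary matrices equal to the identity. A simultaneous conjugation diagonalizes the last.
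\end{proof}

For $P\in\Herm_d$, let $P_k=(P^2+c_kI)^{1/2}$ if $c_k>0$, and $P_k=P$ if $c_k=0$. Define a smooth proper map on $\Herm_d\times U_d^{N-1}$ by
\begin{equation}\label{eq:Psi}
\Psi_c(P,V_1,\dots,V_{N-1})_k=V_kP_kV_{k-1}^*,\qquad V_0=V_N=I.
\end{equation}
It sends $\Herm_d^{\ge0}\times U_d^{N-1}$ into $\cC_c$, and in fact onto $\cC_c$. Indeed, in each diagonal position of a diagonal point of $\cC_c$, either the phases have product one or some entry vanishes. In both cases $K$ removes the phases. Thus every point of $\cC_c$ has the form $g\cdot((D^2+c_kI)^{1/2})_k$ with $D\ge0$ diagonal, and we take $P=g_0Dg_0^*$ and $V_k=g_kg_0^*$.

On $L_c$ the inverse is given by the smooth formulas $P=(W_1^*W_1-c_1I)^{1/2}$ and $V_k=W_kV_{k-1}P_k^{-1}$. So $L_c\cong\Herm_d^+\times U_d^{N-1}$ is a connected $n$-manifold with closure $\cC_c$, and $\cC_c\setminus L_c$ has $n$-dimensional measure zero.

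Let $Z_c^\circ\subset Z_c$ be the set where the eigenvalues $\lambda_1,\dots,\lambda_d$ of $X$ are distinct and nonzero. We order them locally. Let $\T\subset K$ consist of the tuples $(t,\dots,t)$ with $t$ diagonal. For $\lambda\ne0$, put
\begin{equation}\label{eq:r}
r(\lambda):=Q'(s),\qquad\text{where }s>0\text{ and }Q(s)=|\lambda|^2.
\end{equation}

\begin{proposition}\label{prop:reduction}
The set $Z_c^\circ$ is a manifold, and the fibers of $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_d)$ are $K$-orbits isomorphic to $K/\T$.
\begin{enumerate}
\item The map $\boldsymbol\lambda$ is a Riemannian submersion for the metric $\sum_a|d\lambda_a|^2/r(\lambda_a)$. The K\"ahler form of this metric pulls back to $\omega|_{Z_c^\circ}$.
\item Over a real $d$-dimensional submanifold of the base, $\Omega$ restricts to a fixed nonzero real multiple of
\[
e^{i\theta}\prod_{b<a}(\lambda_a-\lambda_b)^2\,d\lambda_1\wedge\dots\wedge d\lambda_d\wedge\mathrm{vol}_{K/\T}.
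\]
\item The volume of a fiber is a constant times $\prod_{b<a}|\lambda_a-\lambda_b|^2\prod_ar(\lambda_a)^{1/2}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Work at a diagonal point $W_k=\diag(z_k^1,\dots,z_k^d)$. Here $\lambda_a=\prod_kz_k^a$ and $|z_k^a|^2=s_a+c_k$, with $Q(s_a)=|\lambda_a|^2$. We can arrange $z_k^a>0$ for $k<N$, and the point is then a smooth function of $\boldsymbol\lambda$. If $g$ fixes it, then $g_0$ commutes with $X$ and is diagonal, and all $g_k$ equal $g_0$. This proves the first statement.

Let $h_a$ be the tuple whose only nonzero entries are $\overline{\lambda_a/z_k^a}$ in position $(a,a)$ of the $k$th matrix. For $t\in\C$, the derivative of $|z_k^a|^2$ along $th_a$ does not depend on $k$, so $\C h_a$ is tangent to $Z_c^\circ$. The $h_a$ are Hermitian-orthogonal to each other and to the orbit, and $d\lambda_a(h_a)=|h_a|^2=r(\lambda_a)$. The orbit is isotropic because $\mu$ is constant on it. This gives (1).

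For (2), write $E_{ab}$ for the matrix units. A real basis of $\mathfrak k/\mathfrak t$ consists of $iE_{aa}$ in the factors $k<N$, and of $E_{ab}-E_{ba}$ and $i(E_{ab}+E_{ba})$ in every factor. Since $\Omega$ is complex multilinear, we may replace this basis by the matrix units, at the cost of a real multiple of $i^{d(N-1)+N\binom d2}=e^{i\theta}$. The determinant now splits into blocks. For $a\ne b$, the $(a,b)$ block is the cyclic map $(\xi_k)\mapsto(z_k^b\xi_k-z_k^a\xi_{k-1})$, with determinant $\lambda_b-\lambda_a$. In the $(a,a)$ block, contracting $dz_1\wedge\dots\wedge dz_N$ with the vectors $z_k\partial_k-z_{k+1}\partial_{k+1}$, $k<N$, leaves $\pm d\lambda_a$. This gives (2).

Finally, $|\Omega|$ is the volume density on a Lagrangian. Applying (1) and (2) over a translate of $\R^d$ gives (3).
\end{proof}

\begin{lemma}\label{lem:span}
The real span of $\cC$ is $M_d(\C)^N$.
\end{lemma}

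\begin{proof}
The cone is preserved by $W_k\mapsto\zeta_kW_k$, where $|\zeta_k|=1$ and $\prod\zeta_k=1$. Since $N\ge3$, the $2N$ characters $\zeta_k^{\pm1}$ of this torus are distinct. So if $\Re\sum_k\Tr(B_kW_k)$ vanishes on $\cC$, then each $\Tr(B_kW_k)$ does. But $W_k$ takes every value on $\cC$.
\end{proof}

\section{Proofs}\label{sec:proofs}

\subsection{Special Lagrangian cycles}

\begin{proof}[Proof of Theorem~\ref{thm:family}, except for part (2)]
A dense open subset of $L_c$ is the part of $Z_c^\circ$ lying over $(0,\infty)^d$. By Proposition~\ref{prop:reduction}, both $\omega$ and $\Im(e^{-i\theta}\Omega)$ vanish there, and hence on all of $L_c$. We orient $L_c$ by $\Re(e^{-i\theta}\Omega)$. The distance bound follows from $0\le P_k-P\le\sqrt{c_k}\,I$ for $P\ge0$.

If $c=0$, the radial field is tangent to $L_c$, so $\alpha$ vanishes on $L_c$. If $c_k>0=c_j$, multiply $W_k$ by $e^{it}$ and $W_j$ by $e^{-it}$. On the resulting loop, $\alpha$ has period $\pi(|W_k|^2-|W_j|^2)=\pi d\,c_k\ne0$.

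Up to sign, $[L_c]$ is the push-forward of $[\Herm_d^+\times U_d^{N-1}]$ by the smooth proper map $\Psi_c$. It is therefore locally integral, and its boundary is the push-forward of the hypersurface on which $P\ge0$ has corank one.

Suppose $c_j=c_l=0$ with $j<l$, and let $\Pi$ be the projection onto $\ker P$. Replacing $V_k$ by $V_ke^{it\Pi}$ for $j\le k<l$ does not change \eqref{eq:Psi}. The Jacobian of $\Psi_c$ on the boundary hypersurface thus vanishes, and $\partial[L_c]=0$.

Suppose instead that $c_j$ is the only zero entry. For $k\ne j$, the matrix $W_k$ is invertible, with unitary polar factor $V_kV_{k-1}^*$. Starting from $V_0=V_N=I$, we recover every $V_k$ smoothly, and then $P=V_j^*W_jV_{j-1}$. So $\Psi_c$ embeds all of $\Herm_d\times U_d^{N-1}$, and $\partial[L_c]\ne0$.

Finally, $tL_c=L_{t^2c}$ for $t>0$. As $t\to0$, the maps $\Psi_{t^2c}$ converge to $\Psi_0$ uniformly and locally smoothly on $\Herm_d^+\times U_d^{N-1}$. Their first derivatives are uniformly bounded on bounded sets, since $P\mapsto P_k$ is $1$-Lipschitz in the Euclidean norm. Dominated convergence gives $[tL_c]\to[L_+]$.
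\end{proof}

\subsection{The Poincar\'e inequality}\label{sec:poincare}

We separate variables under $K$. Let $\mathfrak c=\{0<p_1<\dots<p_d\}$ and $D=\diag(p)$. The map $(g,p)\mapsto g\cdot(D,\dots,D)$ identifies $K/\T\times\mathfrak c$ with an open subset of $L_+$ of full measure. By Proposition~\ref{prop:reduction}, $\gamma$ is the product of the invariant probability measure on $K/\T$ with
\[
d\nu=\mathrm{const}\cdot\prod_ap_a^{N-1}\prod_{b<a}(p_a^N-p_b^N)^2\,e^{-N|p|^2/2}\,dp.
\]
For $\xi\in\mathfrak k$, the tangent vector $(\dot D+\xi_kD-D\xi_{k-1})_k$ has squared length
\[
N|\dot p|^2+\sum_{a,b}\langle\xi_{ab},M_{ab}\xi_{ab}\rangle,\qquad \xi_{ab}=((\xi_k)_{ab})_k\in\C^N.
\]
Here $M_{ab}$ is the circulant matrix with $p_a^2+p_b^2$ on the diagonal and $-p_ap_b$ in the cyclically adjacent positions. For $b<a$, write $q=p_b/p_a$ and $\delta=1-q$. Multiplying out shows that
\begin{equation}\label{eq:green}
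(M_{ab}^{-1})_{kl}=\frac{G_{|k-l|}}{p_a^2},\qquad
G_j=\frac{q^j+q^{N-j}}{(1-q^2)(1-q^N)}.
\end{equation}

Let $\pi=\pi_1\otimes\dots\otimes\pi_N$ be an irreducible unitary representation of $K$ on $\cH$, and let $E_{ab}^k$ be the action of $E_{ab}$ in the $k$th factor. Consider the functions $f(g,p)=\langle w,\pi(g)F(p)\rangle$, where $F:\mathfrak c\to\cH^{\T}$ and $w$ runs through an orthogonal basis with $|w|^2=\dim\cH$. By the Peter--Weyl theorem, these spaces of functions decompose both the $L^2$ norm and the energy orthogonally. Inverting the metric, we find $\int|f|^2d\gamma=\|F\|^2:=\int|F|^2d\nu$ and
\begin{equation}\label{eq:energy}
\int|\nabla f|^2d\gamma=\cE(F):=\int\Bigl(\frac1N\sum_a|\partial_aF|^2+\sum_{b\le a}\cV_{ab}(F)\Bigr)d\nu,
\end{equation}
where
\begin{align*}
\cV_{ab}(F)&=\sum_{k,l}(M_{ab}^{-1})_{kl}\bigl(\langle E_{ab}^kF,E_{ab}^lF\rangle+\langle E_{ba}^kF,E_{ba}^lF\rangle\bigr),\qquad b<a,\\
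\cV_{aa}(F)&=\sum_{k,l}(M_{aa}^{-1})_{kl}\langle E_{aa}^kF,E_{aa}^lF\rangle .
\end{align*}
The matrix $M_{aa}$ is inverted on the vectors with zero sum.

We first treat the case in which at most one $\pi_k$ is nontrivial. Cyclic relabeling preserves $L_+$, so we may assume that $\pi_1,\dots,\pi_{N-1}$ are trivial. By \eqref{eq:Psi}, $f$ is then a function of $X$.

\begin{lemma}\label{lem:one}
If $f$ is as in Theorem~\ref{thm:poincare} and $f=h(X)$, then $\int|f|^2d\gamma\le\frac12\int|\nabla f|^2d\gamma$.
\end{lemma}

\begin{proof}
We use H\"ormander's estimate in the following form \cite{Hormander,Demailly}. Let $\varphi$ be smooth and strictly plurisubharmonic on a pseudoconvex domain, and let $\eta$ be a $\bar\partial$-closed $(0,1)$-form. Then $\bar\partial u=\eta$ has a solution with $\int|u|^2e^{-\varphi}\le\int|\eta|_\varphi^2e^{-\varphi}$, provided the right side is finite. The norm $|\eta|_\varphi$ is defined by the inverse of the Levi matrix $(\varphi_{j\bar k})$.

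Take $\varphi(Y)=\frac N2\Tr(Y^*Y)^{2/N}$ on $GL_d(\C)$. Under the measure $e^{-\varphi}dY$, the eigenvalues $\lambda_a=p_a^N$ of $Y^*Y$ have density proportional to $e^{-\varphi}\prod_{b<a}(\lambda_a-\lambda_b)^2$. So, after normalization, $Y^*Y$ has the same law as $X$ under $\gamma$.

At $Y=\diag(\sqrt{\lambda_a})$, the Levi form of $\Tr\psi(Y^*Y)$ is diagonal in the matrix entries. Its $(a,b)$ coefficient is the divided difference of $t\psi'(t)$ at $\lambda_a,\lambda_b$. This follows by expansion for monomials $\psi$, and by approximation in general. For $\varphi$, the coefficient is $(p_a^2-p_b^2)/(p_a^N-p_b^N)>0$, with the limiting value when $p_a=p_b$.

We may assume $h$ is real. Let $H$ be its Hermitian gradient, and put $\tilde f(Y)=h(Y^*Y)$, so that $\partial\tilde f/\partial\bar Y=YH$. Then
\[
2|\bar\partial\tilde f|_\varphi^2=\sum_{a,b}\frac{p_a^{2N}-p_b^{2N}}{p_a^2-p_b^2}|H_{ab}|^2=|\nabla f|^2.
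\]
The last equality uses $G_0$ from \eqref{eq:green}, together with $\partial_af=Np_a^{N-1}H_{aa}$ and $|E_{ab}^Nf|=|\lambda_a-\lambda_b||H_{ab}|$.

Solve $\bar\partial u=\bar\partial\tilde f$ with the estimate above, and average $u$ over left multiplication by $U_d$. Then $\tilde f-u$ is holomorphic and $U_d$-invariant, hence constant. Since $\tilde f$ has mean zero, its $L^2$ norm is at most that of $u$.
\end{proof}

For the next three lemmas, at least two of the $\pi_k$ are nontrivial. Decompose $\cH$ into weight spaces, and let $m_a\in\Z^N$ list the eigenvalues of $E_{aa}^1,\dots,E_{aa}^N$. On $\cH^\T$, the entries of each $m_a$ have zero sum. Write
\[
F=F_0+F_1+\dots+F_d,
\]
where $F_0$ is the component on which every $m_a$ vanishes, and $F_a$ is the component on which $a$ is the first index with $m_a\ne0$. For $b<a$, let $F^{ab}$ be the component with $m_a+m_b=0$.

If $m_a=(t_k-t_{k+1})_k$ with $t\in\Z^N$, then $\cV_{aa}$ is multiplication by $(Np_a^2)^{-1}\sum_{k<l}(t_k-t_l)^2$. For nonconstant $t$, this sum is at least $N-1$. Equality holds only if $m_a=\pm(\mathbf e_k-\mathbf e_{k-1})$ for some $k$, where the $\mathbf e_k$ are the standard basis vectors. Hence
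\begin{equation}\label{eq:Raa}
\cR_{aa}:=\cV_{aa}(F)-\frac{N-1}{Np_a^2}|F_a|^2\ge0.
\end{equation}

Now fix $b<a$, and set $\sigma=\exp\frac\pi2\sum_k(E_{ab}^k-E_{ba}^k)$. This operator exchanges $m_a$ and $m_b$, and it is an involution on $\cH^\T$.

\begin{lemma}\label{lem:test}
Let $F\in\cH^\T$, and let $F'$ be its component with $m_b=0$. Define $y,z\ge0$ by
\[
y^2=\Bigl|\sum_kE_{ab}^kF\Bigr|^2+\Bigl|\sum_kE_{ba}^kF\Bigr|^2,\qquad
z^2=\sum_k\bigl(|E_{ab}^kF'|^2+|E_{ba}^kF'|^2\bigr).
\]
Then $|F-\sigma F|\le y$, and for all $u,v\ge0$,
\begin{equation}\label{eq:test}
p_a^2\cV_{ab}(F)\ge2uy+2vz-N\delta^2u^2-2\delta^2uv-(1+q^2)v^2.
\end{equation}
\end{lemma}

\begin{proof}
The vector $F$ has weight zero for the $\mathfrak{sl}_2$ generated by $\sum_kE_{ab}^k$ and $\sum_kE_{ba}^k$. On its component of spin $s$, we have $\sigma=(-1)^s$ and $y^2=2s(s+1)|F|^2$. This gives the first claim.

Put $e_k=(E_{ab}^kF,E_{ba}^kF)\in\cH\oplus\cH$, and define $e_k'$ in the same way from $F'$. Then $e_k'$ is the projection of $e_k$ onto the subspace where $m_b=-\mathbf e_k$ in the first summand and $m_b=\mathbf e_k$ in the second. So the $e_k'$ are mutually orthogonal, and $\langle e_k,e_k'\rangle=|e_k'|^2$. The matrix $M=M_{ab}/p_a^2$ has diagonal entries $1+q^2$ and row sums $\delta^2$. Apply
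\[
\langle e,M^{-1}e\rangle\ge2\Re\langle e,t\rangle-\langle t,Mt\rangle,\qquad
t_k=\frac uy\sum_le_l+\frac vz\,e_k',
\]
omitting a term if its denominator vanishes. Since $|\sum_ke_k'|=z$, this gives \eqref{eq:test}.
\end{proof}

For any $a\ne b$, put $A_{ab}=p_a^{N-2}/(p_a^N-p_b^N)$. If $b<a$, then $A_{ab}>0>A_{ba}$.

\begin{lemma}\label{lem:pair}
For $b<a$,
\[
\cR_{ab}:=\cV_{ab}(F)-\cV_{ab}(F^{ab})-2A_{ab}|F_a|^2-2A_{ba}|F_b|^2\ge0.
\]
\end{lemma}

\begin{proof}
Let $s_k$ be the spin for the $\mathfrak{sl}_2$ generated by $E_{ab}^k$ and $E_{ba}^k$. All four forms are block diagonal with respect to the spins $s_k$, the vector $\rho=m_a+m_b$, and the $m_j$ with $j\ne a,b$. We work in one block.

If $\rho=0$, or if $m_j\ne0$ for some $j<a$ other than $b$, then $F_a=0$ and the claim is clear. Otherwise $F^{ab}=0$, $F_a=F'$ and $|F_b|\ge|F''|$, where $F''$ is the component with $m_a=0$. We may normalize $p_a=1$ and $|F'|=1$. It suffices to prove
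\begin{equation}\label{eq:pairgoal}
\cV_{ab}(F)\ge2A-2B|F''|^2,\qquad A=\frac1{1-q^N},\quad B=\frac{q^{N-2}}{1-q^N}.
\end{equation}

We have $z^2=\sum_k\bigl(2s_k(s_k+1)-\rho_k^2/2\bigr)$, where each $s_k-|\rho_k|/2$ is a nonnegative integer. The $k$th term equals $|\rho_k|$ if this integer is zero, and it is at least $4$ otherwise. Also $\sum_k|\rho_k|$ is even and positive. Thus $z\ge2$ unless $\rho=\mathbf e_k-\mathbf e_l$, $s_k=s_l=\frac12$, and the other spins vanish.

In the exceptional case, the block consists of copies of the diagonal matrices in $\C^2\otimes(\C^2)^*$, and $F'$, $F''$ are the two diagonal entries. By \eqref{eq:green} and $0<G_{|k-l|}\le G_1$,
\[
\cV_{ab}(F)\ge2G_0(1+|F''|^2)-4G_1|F''|
\ge2(G_0-qG_1)+2(G_0-G_1/q)|F''|^2.
\]
This is \eqref{eq:pairgoal}, since $G_0-qG_1=A$ and $G_0-G_1/q=-B$.

Now let $z\ge2$. As $\sigma$ exchanges the orthogonal subspaces containing $F'$ and $F''$, we have $y\ge\sqrt2\,\bigl|1-|F''|\bigr|$. Hence $1-|F''|^2\le\sqrt2\,y$. Using $A-B=1-B(1-q^2)$, we obtain
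\[
2A-2B|F''|^2\le2-2B(1-q^2)+2\sqrt2\,By.
\]
Take $u=\sqrt2B$ and $v=1$ in \eqref{eq:test}. Then \eqref{eq:pairgoal} follows once
\[
(1+q)(1+2B)\ge2B(N\delta B)+2\sqrt2\,\delta B.
\]
By the arithmetic--geometric mean inequality,
\begin{equation}\label{eq:amgm}
N\delta B=\frac{Nq^{N-2}}{1+q+\dots+q^{N-1}}\le q^{(N-3)/2}\le1.
\end{equation}
The right side of the required inequality is thus at most $2B+2\sqrt2/3<2B+1$.
\end{proof}

It remains to control $F_0$. Recall that on the representation of $U_d$ with highest weight $\chi_1\ge\dots\ge\chi_d$, the Casimir operator $\sum_{a,b}E_{ab}E_{ba}$ equals
\begin{equation}\label{eq:casimir}
\sum_a\chi_a^2+\sum_{a<b}(\chi_a-\chi_b).
\end{equation}
The second sum is at least $(d-1)(\chi_1-\chi_d)$.

\begin{lemma}\label{lem:zero}
For $F\in C_c^\infty(\mathfrak c;\cH^\T)$,
\[
\cE_0(F):=\int\Bigl(\frac1N\sum_a|\partial_aF_0|^2+\sum_{b<a}\cV_{ab}(F^{ab})\Bigr)d\nu\ \ge\ \frac{101}{100}\|F_0\|^2.
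\]
\end{lemma}

\begin{proof}
Assume $\|F_0\|=1$. Then every $\pi_k$ has a zero weight, so its highest weight has zero sum, and $d\ge2$. For such a representation, \eqref{eq:casimir} is even. It is at least $2d$ if the representation is nontrivial.

On the zero weight space of $\cH$, consider the nonnegative operators
\[
C_{ab}=\sum_k(E_{ab}^kE_{ba}^k+E_{ba}^kE_{ab}^k),\qquad a\ne b.
\]
Their sum over $b<a$ is a scalar $C$, and $\kappa:=C/(2d)\ge2$. The contribution of $\pi_k$ to $\sum_{b\ne a}C_{ab}$ is the Casimir operator of $U_d$ minus that of the subgroup $U_{d-1}$ omitting the index $a$. Its eigenvalues on the zero weight space are therefore even integers. They are positive if $\pi_k$ is nontrivial, because the $E_{ab}$ and $E_{ba}$ with $b\ne a$ generate $\mathfrak{sl}_d$. Two factors are nontrivial, so the operators $J_a=\frac1{2C}\sum_{b\ne a}C_{ab}$ satisfy
\[
\sum_aJ_a=1,\qquad\frac2C\le J_a\le\frac12.
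\]
Consequently,
\begin{equation}\label{eq:spread}
\sum_a(2a-1)J_a\le\frac{2d^2}C+2d\Bigl(1-\frac{2d}C\Bigr)=d\Bigl(2-\frac1\kappa\Bigr).
\end{equation}
Put
\[
\tau_a=\langle F_0,J_aF_0\rangle,\qquad x=\frac1d\int\sum_ap_a^2\tau_a\,d\nu.
\]
We bound $\cE_0$ below by the sum of two terms, one large for small $x$ and the other large for large $x$.

For $b<a$, apply Lemma~\ref{lem:test} to the component of $F^{ab}$ on which $m_j=0$ for all $j\ne a,b$. Its part with $m_b=0$ is $F_0$. The resulting numbers $y=y_{ab}$ and $z=z_{ab}$ satisfy
\[
z_{ab}^2=\langle F_0,C_{ab}F_0\rangle,\qquad y_{ab}\ge|F_0-\sigma F_0|.
\]
Let $\beta=\beta_{ab}=q^N/(1-q^N)$. Then $N\delta\beta\le q^2$ by \eqref{eq:amgm}. In \eqref{eq:test}, take $u=N\beta^2y$ and $v=z/(1+q^2)$, and use $2\delta^2yv\le\delta y^2+\delta^3v^2$. This gives
\begin{align*}
p_a^2\cV_{ab}(F^{ab})
&\ge\frac{z^2}{1+q^2}+N\beta^2(2-q^4-\delta)y^2-\frac{q^4\delta}Nv^2\\
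&\ge\frac{29}{30}\,\frac{z^2}{1+q^2}+N\beta^2y^2,
\end{align*}
since $q^4(1-q)<1/10$. Now $\int\sum_{b<a}z_{ab}^2\,d\nu=C$ and $\int\sum_{b<a}(p_a^2+p_b^2)z_{ab}^2\,d\nu=2Cd\,x$. By Cauchy--Schwarz,
\begin{equation}\label{eq:E0}
\cE_0\ge\frac{29}{30}\,\frac\kappa x+\mathcal D,\qquad
\mathcal D:=\int\Bigl(\frac1N\sum_a|\partial_aF_0|^2+N\sum_{b<a}\frac{\beta_{ab}^2y_{ab}^2}{p_a^2}\Bigr)d\nu.
\end{equation}

To estimate $\mathcal D$, integrate the $\nu$-divergence of the vector field $(p_a\tau_a)_a$. We obtain
\begin{equation}\label{eq:virial}
x\,d=\int\Bigl(\sum_a(2a-1)\tau_a+\frac1N\sum_ap_a\partial_a\tau_a+2\sum_{b<a}\beta_{ab}(\tau_a-\tau_b)\Bigr)d\nu.
\end{equation}
Since $J_a\le\frac12$, we have $|\partial_a\tau_a|\le\sqrt{2\tau_a}\,|\partial_aF_0|$. Next, $J_a-J_b=J-J'$, where $J=\frac1{2C}\sum_{j\ne a,b}C_{aj}$ and $J'=\sigma J\sigma$. The operator $J+J'$ commutes with $\sigma$, and is bounded above by both $\frac12$ and $J_a+J_b$. With $F_\pm=\frac12(F_0\pm\sigma F_0)$, it follows that
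\begin{align*}
\tau_a-\tau_b&=2\Re\langle F_+,(J-J')F_-\rangle\\
&\le2\langle F_+,(J+J')F_+\rangle^{1/2}\langle F_-,(J+J')F_-\rangle^{1/2}
\le\sqrt{\tfrac12(\tau_a+\tau_b)}\;y_{ab}.
\end{align*}
In particular, $\tau_a-\tau_b\le\sqrt{\tau_a}\,y_{ab}$. Insert these bounds and \eqref{eq:spread} into \eqref{eq:virial}:
\begin{align*}
d\Bigl(x-2+\frac1\kappa\Bigr)
&\le\int\sum_ap_a\sqrt{\tau_a}\Bigl(\frac{\sqrt2}N|\partial_aF_0|+\sum_{b<a}\frac{2\beta_{ab}y_{ab}}{p_a}\Bigr)d\nu\\
&\le(x\,d)^{1/2}(4d\,\mathcal D/N)^{1/2}.
\end{align*}
The last step is Cauchy--Schwarz, as each inner bracket has at most $d$ terms. Since $N\ge3$,
\[
x\mathcal D\ge\frac34\Bigl(x-2+\frac1\kappa\Bigr)_+^2\ge x-2+\frac1\kappa-\frac13.
\]
If $x\ge10$, the first inequality gives $\cE_0\ge\mathcal D>4$. If $x\le10$, then \eqref{eq:E0} and $\kappa\ge2$ give
\[
x\cE_0\ge x+\frac{29}{30}\kappa+\frac1\kappa-\frac73\ge x+\frac1{10}\ge\frac{101}{100}x.\qedhere
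\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
If at most one $\pi_k$ is nontrivial, Lemma~\ref{lem:one} gives the inequality and excludes nonzero extremals. Suppose at least two are nontrivial. For $F\in C_c^\infty(\mathfrak c;\cH^\T)$ and $a\ge1$, integration by parts gives
\begin{align*}
\frac1N\int|\partial_aF_a|^2d\nu
&=\frac1N\int\Bigl|\partial_aF_a-\frac{F_a}{p_a}\Bigr|^2d\nu\\
&\quad+\int\Bigl(1-\frac{N-1}{Np_a^2}-2\sum_{b\ne a}A_{ab}\Bigr)|F_a|^2d\nu.
\end{align*}
Sum over $a$ and use Lemma~\ref{lem:zero}. The result is
\begin{equation}\label{eq:remainder}
\cE(F)-\|F\|^2\ge\frac{\cE_0(F)}{101}
+\int\Bigl(\frac1N\sum_{a,b\ge1}p_a^2\Bigl|\partial_b\frac{F_a}{p_a}\Bigr|^2+\sum_{b\le a}\cR_{ab}\Bigr)d\nu.
\end{equation}
Every term on the right is nonnegative, by \eqref{eq:Raa} and Lemma~\ref{lem:pair}.

Such $F$ are dense among functions with $\cE(F)+\|F\|^2<\infty$. To see this, first truncate $|F|$ and cut off at infinity. The density of $\nu$ vanishes to at least second order on each face of $\mathfrak c$, so a cutoff at distance $t$ from $\partial\mathfrak c$ has energy $O(t)$. Then mollify. By density and Fatou's lemma, Lemma~\ref{lem:zero} and \eqref{eq:remainder} hold for every $F$ of finite norm and energy. This proves the inequality.

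Suppose equality holds. Then $\cE_0(F)=0$, so $F_0=0$, and $F_a=p_av_a$ for constant vectors $v_a$. From $\cR_{aa}=0$ we see that $m_a=0$ on $v_b$ for $b\ne a$. The equation $\cR_{db}=0$ now reads
\begin{equation}\label{eq:equality}
\cV_{db}(p_dv_d+p_bv_b)=2A_{db}p_d^2|v_d|^2+2A_{bd}p_b^2|v_b|^2,\qquad b<d.
\end{equation}
If $v_d=0$, this forces every $v_b$ to vanish. So an extremal is determined by $v_d$.

Assume $v_d\ne0$. On $v_d$, the vector $m_d=\sum_am_a$ records the central characters of the $\pi_l$. By $\cR_{dd}=0$, it equals $\pm(\mathbf e_k-\mathbf e_{k-1})$ for some $k$. The equations $\cV_{ab}(F^{ab})=0$ give $E_{ab}^lv_d=0$ for all distinct $a,b<d$ and all $l$. Letting $p_b\to0$ in \eqref{eq:equality} gives
\[
\sum_l\bigl(|E_{db}^lv_d|^2+|E_{bd}^lv_d|^2\bigr)=2|v_d|^2.
\]
Hence the Casimir eigenvalues of the $\pi_l$ add up to $2+2(d-1)=2d$.

When $\sum\chi_a=\pm1$, the number \eqref{eq:casimir} is at least $d$, with equality only for the standard representation or its dual. Thus $\pi_k$ and $\pi_{k-1}$ are these two representations, in some order, and the other factors are trivial. There are $2N$ such $\pi$, each of dimension $d^2$, and in each of them $v_d$ lies in a one-dimensional weight space. The space of extremals therefore has dimension at most $2Nd^2=2n$.

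Conversely, let $f$ be real and linear, with constant ambient gradient $Df$. The cone $[L_+]$ is stationary by Theorem~\ref{thm:family}(1). Its first variation along $e^{-|\W|^2/2}Df$ and $fe^{-|\W|^2/2}Df$ gives $\int f\,d\gamma=0$ and $\int|\nabla f|^2d\gamma=\int f^2d\gamma$. By Lemma~\ref{lem:span}, these functions span a space of dimension $2n$, so they account for all extremals.
\end{proof}

\subsection{Classification}

We use four standard facts from geometric measure theory \cite{Simon}.
\begin{enumerate}
\item[(a)] Cycles calibrated by a fixed form, with locally bounded mass, subconverge as currents and as varifolds to a calibrated cycle. By Allard's theorem, the convergence is smooth wherever the limit is smooth with multiplicity one.
\item[(b)] An integral $n$-cycle in an open set, supported in a connected, oriented, relatively closed $n$-submanifold, is an integer multiple of that submanifold.
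\item[(c)] The regular part of an area-minimizing current is real analytic and has full measure \cite{Almgren}.
\item[(d)] Let $T$ be a stationary integral current, and let $u\in C^2(\C^n)$ be nonnegative on $\spt T$. If $D^2u$ has nonnegative trace on almost every tangent plane, then $u(\W)\le C_nR^{-n}\int_{B_R(\W)}u\,d\|T\|$ for all $\W\in\spt T$ and $R>0$.
\end{enumerate}

Suppose $T$ satisfies \eqref{eq:hyp} with some $\varepsilon<1$, and put $T_R=R^{-1}T$. Any limit as $R\to\infty$ is supported in $\cC$. Since $\cC\setminus L_+$ is a null set, (b) shows that the limit is an integer multiple of $[L_+]$. The density bound makes the multiple $\pm1$. Thus
\begin{equation}\label{eq:blowdown}
T_R\longrightarrow[L_+]\quad\text{as varifolds, and locally smoothly along }L_+.
\end{equation}
By Lemma~\ref{lem:span}, no nonzero affine function vanishes on $\spt T$.

The real components of $\mu$ are the functions $\mu_\xi(\W)=\frac12\omega(\xi\cdot\W,\W)$, for $\xi\in\mathfrak k$. Since $K$ acts through $SU(n)$, each is a Hermitian quadratic form of trace zero. Its Hessian therefore has zero trace on every Lagrangian plane.

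\begin{lemma}\label{lem:affine}
There is $\varepsilon\in(0,1)$ such that, under \eqref{eq:hyp}, every $\mu_\xi$ agrees on $\spt T$ with an affine function.
\end{lemma}

\begin{proof}
Suppose the conclusion fails for some $\varepsilon$, $T$ and $\xi$. Then the constant $1$, the $2n$ real coordinates and $\mu_\xi$ are independent on $\spt T$. Let $H(R)$ be their Gram matrix for the measure $R^{-n}e^{-|\W|^2/(2R^2)}d\|T\|$. As $\mu_\xi$ vanishes on $\cC$, it is $O((1+|\W|)^{1+\varepsilon})$ on $\spt T$. Hadamard's inequality gives $\det H(R)=O(R^{2(2n+1+\varepsilon)})$. So there are arbitrarily large $R$ with
\[
R\,(\log\det H)'(R)\le2(2n+1+2\varepsilon).
\]
Rescale by such an $R$, and put $d\gamma_R=e^{-|\W|^2/2}d\|T_R\|$. Choose a $\gamma_R$-orthonormal basis $u_0,\dots,u_{2n+1}$ of the span of our functions, with $u_0$ constant. The last inequality becomes
\begin{equation}\label{eq:moment}
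\sum_j\int(|\W|^2-n)u_j^2\,d\gamma_R\le2(2n+1+2\varepsilon).
\end{equation}
The first variation along $(u_j^2\W+D(u_j^2))e^{-|\W|^2/2}$ gives
\[
2\int|\nabla u_j|^2d\gamma_R=\int(|\W^\top|^2-n)u_j^2\,d\gamma_R,
\]
where $\W^\top$ is the tangential part of $\W$. Hence $\sum_j\int|\nabla u_j|^2d\gamma_R\le2n+1+2\varepsilon$.

If the lemma is false, this applies to a sequence of cycles with $\varepsilon\to0$. Choose the radii so large that the rescaled cycles converge as in \eqref{eq:blowdown}. By (d) applied to $u_j^2$, the $u_j$ are uniformly bounded on bounded parts of the supports. They are harmonic, so a subsequence converges locally smoothly on $L_+$. The uniform bound prevents loss of $L^2$ mass near the null set $\cC\setminus L_+$, and \eqref{eq:moment} prevents loss at infinity.

The limits are thus orthonormal. Apart from the constant, they are $2n+1$ functions of mean zero, with total energy at most $2n+1$. By Theorem~\ref{thm:poincare}, all of them are linear. This is impossible, since there are only $2n$ independent linear functions.
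\end{proof}

Fix this $\varepsilon$. Also fix the central element $\zeta=(iI,2iI,\dots,NiI)\in\mathfrak k$, which acts invertibly on $M_d(\C)^N$.

\begin{lemma}\label{lem:level}
Under \eqref{eq:hyp}, a translate of $T$ is supported in some $Z_c$.
\end{lemma}

\begin{proof}
For each $\xi$, there is a polynomial $h_\xi=\mu_\xi+\text{(affine)}$ that vanishes on $\spt T$. Since $\mu_\zeta$ is nondegenerate, we can translate so that $h_\zeta$ has no linear part.

If two functions vanish on a Lagrangian, so does their Poisson bracket. By (c), each $\{h_\xi,h_\eta\}$ therefore vanishes on $\spt T$. Up to sign, $\{h_\zeta,h_\xi\}$ is the linear part of $h_\xi$ evaluated at $\zeta\cdot\W$. This linear function must be zero, so $h_\xi$ has no linear part. Thus $\mu$ is constant on $\spt T$.

Now $\{h_\xi,h_\eta\}=\pm\mu_{[\xi,\eta]}$ vanishes there, so each $\mu_k$ is a scalar matrix. The scalars have zero sum because $\sum_k\Tr\mu_k=0$. They can therefore be written as $c_k-c_{k+1}$ with $\min_kc_k=0$.
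\end{proof}

It remains to locate the spectrum of $X$. Call a vector field $v$ on $\C\setminus\{0\}$ \emph{monotone} if $\Re\frac{v(\lambda)-v(\lambda')}{\lambda-\lambda'}\ge0$ whenever $\lambda\ne\lambda'$. Recall the function $r$ from \eqref{eq:r}.

\begin{lemma}\label{lem:subharmonic}
Let $\Phi\in C^2(\C)$, and suppose that $v=r\nabla\Phi$ is monotone. Then $u=\sum_a\Phi(\lambda_a)$ is subharmonic on every special Lagrangian submanifold $L\subset Z_c^\circ$.
\end{lemma}

\begin{proof}
Since $\mu$ is constant on the Lagrangian $L$, the orbit directions are tangent to $L$. Locally, $L$ is therefore open in $\boldsymbol\lambda^{-1}(\Lambda)$, where $\Lambda$ is Lagrangian for the product metric of Proposition~\ref{prop:reduction}. The gradient $Y$ of $u$ in $Z_c^\circ$ is the horizontal lift of $(v(\lambda_a))_a$. As $L$ is minimal, $\Delta_Lu=\operatorname{div}_LY$.

The orbit directions contribute to this divergence the derivative along $Y$ of the logarithm of the orbit volume, namely
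\[
2\sum_{b<a}\Re\frac{v(\lambda_a)-v(\lambda_b)}{\lambda_a-\lambda_b}+\frac12\sum_a(v\cdot\nabla\log r)(\lambda_a).
\]
Let $e_j=(e_j^1,\dots,e_j^d)$ be an orthonormal frame of $\Lambda$. It is a unitary frame, so $\sum_j|e_j^a|^2=r(\lambda_a)$. Taking the Lie derivative of the product metric, we find that the horizontal directions contribute
\[
\sum_{a,j}\frac{\langle Dv(\lambda_a)e_j^a,e_j^a\rangle}{r(\lambda_a)}-\frac12\sum_a(v\cdot\nabla\log r)(\lambda_a),
\]
where the inner product is that of $\R^2$. The terms involving $\log r$ cancel. The others are nonnegative by monotonicity.
\end{proof}

\begin{lemma}\label{lem:barrier}
For $0<\eta<\pi/2$, there is a nonnegative $\Phi\in C^5(\C)$ of polynomial growth such that $r\nabla\Phi$ is monotone and $\Phi^{-1}(0)=\Sigma_\eta:=\{|\arg\lambda|\le\eta\}\cup\{0\}$.
\end{lemma}

\begin{proof}
Since $\log Q$ is concave, $0\le QQ''\le(Q')^2$. Hence
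\[
|\nabla\log r|=\frac2{|\lambda|}\,\frac{QQ''}{(Q')^2}\le\frac2{|\lambda|}.
\]
Put $\beta=\pi/(2\pi-2\eta)\in(\frac12,1)$. Outside $\Sigma_\eta$, write $\lambda=-|\lambda|e^{i\psi}$ with $|\psi|<\pi/(2\beta)$, and set
\[
g=\Re(-\lambda)^\beta=|\lambda|^\beta t,\qquad t=\cos\beta\psi\in(0,1].
\]
Let $\Phi=g^m$ there and $\Phi=0$ on $\Sigma_\eta$. For large $m$, this function is $C^5$. Outside $\Sigma_\eta$, the derivative of $r\nabla\Phi$ is a positive multiple of
\[
|\lambda|^{2-\beta}\Bigl(D^2g+(m-1)\frac{\nabla g\otimes\nabla g}g+\nabla g\otimes\nabla\log r\Bigr).
\]
Here $\nabla g=-\beta|\lambda|^{\beta-1}e^{i(1-\beta)\psi}$ and $D^2g(e,e)=\beta(\beta-1)\Re\bigl((-\lambda)^{\beta-2}e^2\bigr)$.

Write the symmetric part of the displayed matrix in the frame normal and tangent to the level curves of $g$. The tangential entry equals $\beta(1-\beta)t$. The normal entry is at least $(m-1)\beta^2/t-3$, and the mixed entry has absolute value at most $2$. So the symmetric part is nonnegative once $\beta(1-\beta)\bigl((m-1)\beta^2-3\bigr)\ge4$. Integration along segments that miss the origin, followed by continuity, gives monotonicity.
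\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classification}]
By Lemma~\ref{lem:level}, we may assume $\spt T\subset Z_c$. The translation does not affect \eqref{eq:blowdown}. Take $\Phi$ from Lemma~\ref{lem:barrier}, and put $u=\sum_a\Phi(\lambda_a)$.

We first check that (d) applies to $u$ on any ball. Cut off $\Phi$ outside a large disc, and write the result as $\int\widehat\Phi(s,t)e^{i(s\Re\lambda+t\Im\lambda)}ds\,dt$, with $\widehat\Phi=O((1+|s|+|t|)^{-5})$. Write $X=X_1+iX_2$ with $X_1,X_2$ Hermitian. Then
\[
\Re\int\widehat\Phi(s,t)\Tr e^{i(sX_1+tX_2)}\,ds\,dt
\]
is a $C^2$ function on $M_d(\C)^N$. It equals $u$ on the part of $Z_c$ in the ball, since $X_1$ and $X_2$ commute there.

The product of $\det X$ and the discriminant of $X$ is a nonzero holomorphic polynomial. It cannot vanish on an open subset of a Lagrangian, which is totally real of maximal dimension. By (c), almost every point of $T$ is therefore a regular point in $Z_c^\circ$. At such a point, the tangential trace of the Hessian is the Laplacian of $u$, which is nonnegative by Lemma~\ref{lem:subharmonic}. So (d) applies.

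Let $O$ be the set of $\W$ for which all eigenvalues of $X$ lie in the interior of $\Sigma_\eta$. It is open, invariant under dilations, and contains $L_+$. By \eqref{eq:blowdown}, $\|T\|(B_{2R}\setminus O)=o(R^n)$. Put $M(R)=\sup_{\spt T\cap B_R}u$. Since $u=0$ on $O$, (d) gives
\[
M(R)\le C_nR^{-n}\|T\|(B_{2R}\setminus O)\,M(2R)=o(1)\,M(2R).
\]
Unless $M$ vanishes identically, it grows faster than every power of $R$. But $u$ has polynomial growth, so $u=0$ on $\spt T$.

Letting $\eta\to0$, we see that the normal matrix $X$ has spectrum in $[0,\infty)$ at every point of $\spt T$. Thus $\spt T\subset\cC_c$, and by (b), $T$ is a nonzero integer multiple of $[L_c]$. Theorem~\ref{thm:family}(1) gives $\ell(c)\ge2$, and the density bound shows that the multiple is $\pm1$.

For uniqueness, suppose $\cC_c+\mathbf A=\cC_{c'}$. The affine function $\mu_\zeta(\W+\mathbf A)-\mu_\zeta(\W)$ is then constant on $\cC_c$, so its linear part is zero. Since $\mu_\zeta$ is nondegenerate, $\mathbf A=0$. The value of $\mu$ now gives $c=c'$.
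\end{proof}

\section{Smoothings and the low-rank locus}\label{sec:lowrank}

On $\cC_c$, the matrix $W_k$ can lose rank only if $c_k=0$. We show that a simultaneous loss of rank in two layers creates no singularity, whereas in three or more layers it always does.

\begin{proof}[Proof of Theorem~\ref{thm:family}(2)]
Suppose the zero entries of $c$ are exactly $c_j$ and $c_l$, with $j<l$. For $k\ne j,l$, let $A_k$ be the unitary polar factor of the invertible matrix $W_k$. The map
\begin{equation}\label{eq:chart}
\W\longmapsto\bigl(W_j,(A_k)_{k\ne j,l}\bigr)\in M_d(\C)\times U_d^{N-2}
\end{equation}
is smooth on a neighborhood of $\cC_c$.

The subgroup $K'=\{g\in K\mid g_{j-1}=g_j=I\}$ preserves $\cC_c$, fixes $W_j$, and acts by $A_k\mapsto g_kA_kg_{k-1}^*$. This action on $U_d^{N-2}$ is simply transitive. Indeed, deleting the edges $j$ and $l$ from the cycle leaves two paths, and each contains exactly one of the vertices $j-1$ and $j$.

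By \eqref{eq:Psi}, the points of $\cC_c$ with every $A_k=I$ are exactly those of the form
\[
W_j=Y,\qquad W_l=Y^*,\qquad
W_k=\begin{cases}(YY^*+c_kI)^{1/2},&j<k<l,\\(Y^*Y+c_kI)^{1/2},&k<j\text{ or }k>l,\end{cases}
\]
with $Y\in M_d(\C)$ arbitrary. These formulas are smooth in $Y$. Together with the action of $K'$, they give a smooth inverse of \eqref{eq:chart} with image $\cC_c$. Hence the closed set $\cC_c$ is an embedded copy of $M_d(\C)\times U_d^{N-2}$.

Now let $\ell(c)\ge3$. After applying $K$, a point of $\cC_c\setminus L_c$ is diagonal, with $(W_k)_{11}=\sqrt{c_k}$. Choose unit complex numbers $\zeta_k$ with product one, indexed by the zero entries of $c$. For $t\ge0$, replace $(W_k)_{11}$ by $t\zeta_k$ if $c_k=0$, and by $\sqrt{t^2+c_k}$ otherwise. This curve stays in $\cC_c$.

The choices $(1,\dots,1)$ and $(i,i,-1,1,\dots,1)$ give two initial velocities on which $\omega$ has the value $2$. If $\cC_c$ were a $C^1$ submanifold near the point, its tangent space would contain both velocities. It would also be Lagrangian by continuity, which is a contradiction.
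\end{proof}

\begin{remark}
The other leaves of the foliation in \cite{KM} are the images of $L_+$ under the unitary maps $W_N\mapsto UW_N$, with $U\in U_d$. All three theorems therefore carry over to every leaf. In particular, the closure of each leaf is a special Lagrangian cycle.
\end{remark}

\end{document}
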